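# Minimax Parallelism Test for Binary Responses with a Rough Common Trend

Claude

*Autonomous unpublished manuscript*

## Abstract

When two groups are observed at the same $n$ sites with Gaussian noise, their common trend cancels, and parallelism can be tested at the rate $n^{-2m/(4m+1)}$. We ask how much of this cancellation survives for binary responses. Let the trend be $\alpha$-Hölder and let the difference of the curves have Sobolev smoothness $m$. For every analytic link, on parameter ranges avoiding a closed null set, we prove that the minimax distinguishable rate is $n^{-2m/(4m+1)}+n^{-\kappa\alpha}$. The cancellation order $\kappa$ is either infinite or comparable to the product of the group sizes $w_0,w_1$. For the probit link it is exactly $w_0w_1+w_0+w_1$. For the complementary log-log link it is the same, except that it drops by one when both sizes are even. Nearly coincident curves can be harder. For both links, the Gaussian rate is then attainable if and only if $(2w_0+2w_1-1)\alpha\ge 2m/(4m+1)$. We determine the whole rate in this case under an explicit determinant condition, which holds for both links whenever $w_0+w_1$ is odd.

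**Keywords:** binary response, incidental parameters, minimax optimality, Neyman orthogonality, parallelism test, Wald test

## 1. Introduction

Case-control studies often ask whether two curves differ only by a constant. Munk and Dette (1998) and Degras et al. (2011) developed nonparametric comparisons of curves, and Xing, Liu, Ma and Zhong (2020) found the minimax rate of the parallelism test in a smoothing spline ANOVA model. In their model the common trend costs nothing. The groups share their sampling sites, and the trend disappears from the test statistic identically (their Lemma 12). This cancellation comes from the additive structure of the model. Yet a methylation call at a single site, the raw measurement in sequencing versions of their leading application, is binary.

We therefore consider the binary form of their model, in the sense of Wahba et al. (1995). At each site $x_i=i/n$ we observe independent responses of $w_0$ controls and $w_1$ cases, with

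$$
P(Y_{ij}=1)=\begin{cases}F(u(x_i))&\text{if subject } j \text{ is a control},\\ F(u(x_i)+\delta(x_i))&\text{if subject } j\text{ is a case}.\end{cases}\tag{1}
$$

The function $F$ is known, and we refer to it as the link. The interaction term of the ANOVA decomposition is $\pm\frac12(\delta-\int\delta)$, so parallelism means that $\delta$ is constant. Our question is: *how rough may the trend $u$ be before it slows the test, and how does the answer depend on the number of subjects?*

The extreme case of unrestricted site effects is well studied. The logit link removes them by conditioning (Rasch, 1960). With two observations per site it is essentially the only link on the real line that permits root-$n$ inference (Chamberlain, 2010). Bonhomme (2012) and Davezies et al. (2020) study exact elimination more generally, and Dhaene and Weidner (2023) study approximate elimination in the two-group probit model.

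The closest methods are scores that are orthogonal to the nuisance to high order (Waterman and Lindsay, 1996; Mackey et al., 2018; Bonhomme et al., 2026). The last paper observes that discrete responses limit the order its construction can reach. To our knowledge, this literature neither finds the maximal order in (1) nor shows that it limits all procedures. The closest rate phenomenon is the effect of a rough mean on variance estimation (Wang et al., 2008), from which we borrow the idea of hiding a signal by matching moments of independent site effects.

We obtain three results.

1. A single index $\kappa$, the maximal order of an orthogonal score, determines the minimax rate off an exceptional set, with no logarithmic gap (Theorem 4 and Corollary 6). Inserting a rate-optimal estimate of $u$ into such a score gives the bias bound $n^{-\kappa\alpha/(2\alpha+1)}$. Our test reduces this to $n^{-\kappa\alpha}$, which cannot be improved.
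2. We bound $\kappa$ for all analytic links, and compute it for the probit and complementary log-log links at all group sizes (Lemma 1 and Theorem 7).
3. When the curves may nearly coincide, high-order scores have large variance. This produces further regimes, and the critical smoothness then depends on the sum of the group sizes rather than their product (Theorem 8).

Section 2 defines $\kappa$. Sections 3 and 4 give the lower bound and the test. Section 5 treats the two standard links, Section 6 treats nearly coincident curves, and Section 7 lists what remains open. Proofs are in the Appendix.

## 2. Background

### 2.1. Distinguishable Rates

Throughout, $F:\mathbb R\to(0,1)$ is real analytic with $F'>0$. Fix integers $w_0,w_1,m\ge1$ and numbers $\alpha\in(0,1]$ and $L>0$. Write

$$
s=w_0+w_1,\qquad w=\min(w_0,w_1),\qquad N=(w_0+1)(w_1+1),\qquad \gamma=\frac{2m}{4m+1}.
$$

A *box* is a product $U\times D$ of compact intervals of positive length. The parameter space consists of the functions $u:[0,1]\to U$ and $\delta:[0,1]\to D$ such that

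$$
|u(x)-u(x')|\le L|x-x'|^\alpha,\qquad \delta\in W_2^m[0,1],\qquad \|\delta^{(m)}\|_2\le L .
$$

Let $\mathrm{Risk}_n(\rho)$ be the infimum, over all tests, of the sum of the worst-case error probabilities for

$$
H_0:\ \delta\text{ is constant}\qquad\text{vs}\qquad H_1:\ \|\delta-\textstyle\int\delta\|_2\ge\rho .
$$

We call $\rho_n$ a *lower rate* if $\lim_{c\to0}\liminf_n \mathrm{Risk}_n(c\rho_n)=1$, and an *upper rate* if $\lim_{C\to\infty}\limsup_n\mathrm{Risk}_n(C\rho_n)=0$. A sequence that is both is the *minimax distinguishable rate*. Constants never depend on $n$, $u$ or $\delta$.

To an exponent $e\in(0,\gamma]$ we attach

$$
\rho=n^{-e},\qquad K=\lceil\rho^{-1/m}\rceil,\qquad \sigma=n^{1/2-e/(2\gamma)}\ge1,\qquad\text{so that}\quad n(\rho/\sigma)^2\asymp\sqrt K. \tag{2}
$$

Thus $\sigma$ is the noise level at which $\rho$ would be the Gaussian testing rate.

### 2.2. The Cancellation Order

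For real numbers $u$ and $d$, put

$$
v(u,d)=\big(F(u)^aF(u+d)^b\big)_{0\le a\le w_0,\ 0\le b\le w_1}\in\mathbb R^N .
$$

The law of the responses at one site is a linear function of $v$. Conversely, products of $a$ control responses and $b$ case responses give a bounded unbiased estimator $\hat v$ of $v$.

A *score of order $k$* is a smooth $\mathbb R^N$-valued function $\psi(u,d)$ with

$$
\psi\cdot\partial_dv=1,\qquad \psi\cdot\partial_u^iv=0\quad(0\le i<k). \tag{3}
$$

Then $\psi(u',d)\cdot v(u,d)=O(|u'-u|^k)$. Hence also $\partial_u^i\psi\cdot v=0$ for $i<k$, which is Neyman orthogonality to order $k-1$.

The *cancellation order* $\kappa$ is the supremum of the orders of scores defined on nonempty open sets. A box is *regular* if it carries a score of order $\kappa$. For the logit link, the identity $q(1-p)=\exp(d)\,p(1-q)$, with $p=F(u)$ and $q=F(u+d)$, shows that $\kappa=\infty$ and that every box is regular.

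Let $W=\det(v,\partial_uv,\dots,\partial_u^{N-1}v)$.

**Lemma 1**

1. *Every box carries a score of order $s+1$.*
2. *If $W\equiv0$, then $\kappa=\infty$. Otherwise $N-w\le\kappa\le N-1$, and on $\{W\ne0\}$ there are analytic functions $\beta_i$ with*
$$
\partial_dv=\sum_{i=0}^{\kappa}\beta_i\,\partial_u^iv. \tag{4}
$$
3. *There is a nonzero analytic function on $\mathbb R^2$ such that every box avoiding its zeros is regular.*

## 3. Minimax Lower Bound

The values of a Hölder trend at neighboring sites can fluctuate independently by $\varepsilon=Ln^{-\alpha}/2$. Equation (4) is an evolution equation of order $\kappa$ in which $d$ acts as time. It suggests that fluctuations of size $\varepsilon$ can imitate a change of size $\varepsilon^\kappa$ in $d$. The next two lemmas make this precise.

**Lemma 2** *Let $g=(g_0,\dots,g_{N-1})$ be analytic in $(t,d)$ near $(0,d_*)$, with $g_0\equiv1$ and $g_i(t,d)=t^i+O(t^N)$. There are $c_0>0$ and vectors $\mu=\mu(\varepsilon)$, with $\mu_0=1$ and $|\mu_i|\le\varepsilon^i$, such that the following holds for small $\varepsilon$ and all $d$ near $d_*$. If $z_0=0$ and $|z_i|\le c_0\varepsilon^i$ for all $i$, then*
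$$\mu+z=\int g(t,d)\,\pi(\mathrm dt)$$
*for some probability measure $\pi$ on $[-\varepsilon,\varepsilon]$.*

**Lemma 3** *Use the notation (2). Fix $c>0$ and an interior point $u_0$ of $U$. Let $d_0$, which may depend on $n$, satisfy $[d_0-c\rho,d_0+c\rho]\subset D$. Suppose that for $|\eta|\le c\rho$ there are probability measures $\pi_\eta$ on $[-\varepsilon,\varepsilon]$ such that $V_\eta=\int v(u_0+t,d_0+\eta)\,\pi_\eta(\mathrm dt)$ satisfies*

$$
|V_\eta-V_0|\le C|\eta|/\sigma,\qquad |V_\eta+V_{-\eta}-2V_0|\le C(\rho/\sigma)^2. \tag{5}
$$

*Then $\rho$ is a lower rate.*

**Theorem 4 (Minimax lower bound)** *On every box, $n^{-\min(\gamma,\kappa\alpha)}$ is a lower rate.*

## 4. Wald Type Parallelism Test

### 4.1. The Test Statistic

The test uses an exponent $e$ as in (2), a function $\psi(u,d)$ and a radius $r(d)$. We also regard $\psi$ as a function of $p=F(u)$.

Let $\ell=\lceil10/\alpha\rceil$. Form $n'=\lfloor n/(\ell+2)\rfloor$ blocks of $\ell+2$ consecutive sites. Block $k$ has one *pilot* site, $\ell$ *auxiliary* sites and a *main* site $t_k=k(\ell+2)/n$.

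Let $\hat p_k$ and $\hat q_k$ be the control and case averages over the $\lceil\sqrt n\rceil$ pilot sites nearest to $t_k$. Let $\tilde p_k$ be the point of $F(U)$ nearest to $\hat p_k$, and put $\hat\delta_k=F^{-1}(\hat q_k)-F^{-1}(\hat p_k)$. The candidate constants are

$$
\hat D=\{d\in D\cap n^{-1}\mathbb Z:\ \max_k|\hat\delta_k-d|\le r(d)\}.
$$

We take $\hat D$ empty if some $\hat\delta_k$ is undefined.

Let $\bar Y_{k1},\dots,\bar Y_{k\ell}$ be the control averages at the auxiliary sites, and let $\hat v_k$ be the estimator $\hat v$ at the main site. Write $S_i$ for the average of all products of $i$ distinct arguments, with $S_0=1$. Define

$$
Z_k(d)=\sum_{i=0}^{\ell}\frac{S_i(\bar Y_{k1}-\tilde p_k,\dots,\bar Y_{k\ell}-\tilde p_k)}{i!}\;\partial_p^i\psi(\tilde p_k,d)\cdot\hat v_k. \tag{6}
$$

This is a Taylor correction by U-statistics, in the spirit of Robins et al. (2008). It is also the polar form of a Taylor polynomial (Ramshaw, 1989). That property lets us re-expand its mean around the true trend, so that the bias is governed by the distance between neighboring sites rather than by the pilot error.

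Divide $[0,1]$ into $K$ equal intervals. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n'}$ onto the piecewise polynomials of degree less than $m$, evaluated at the $t_k$. Put

$$
T(d)=\frac1{n'}\sum_{k\ne l}\Pi_{kl}Z_k(d)Z_l(d).
$$

The test accepts $H_0$ if and only if $T(d)\le A\rho^2$ for some $d\in\hat D$, where $A$ is a large constant.

### 4.2. Upper Bound of the Distinguishable Rate

We allow $\psi$ and $r$ to depend on $n$, as Section 6 requires. The constants in the following conditions may depend on $i$.

**Theorem 5** *Suppose $D$ is a union of boundedly many intervals $I$ such that $\psi$ is smooth on each $U\times I$. Suppose also that, for every $i\ge0$:*

- *(C1) $|\partial_u^i\psi|\le C\sigma$, and the integral of $\sup_u|\partial_d\partial_u^i\psi|$ over each $I$ is at most $C\sigma$.*
- *(C2) $|\partial_u^i\psi\cdot v|\le C\rho n^{i\alpha}$.*
- *(C3) $n^{-1/4}\log n+|d|\le Cr(d)$. For $d'\in D$ with $|d'-d|\le2r(d)$,*
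$$\psi(u,d)\cdot\partial_dv(u,d')\in[\tfrac12,\tfrac32],\qquad |\partial_u^i\psi(u,d)\cdot\partial_dv(u,d')|\le C .$$

*Then $\rho$ is an upper rate, attained by the test above.*

A fixed score of order $k$ satisfies these conditions with $e=\min(\gamma,k\alpha)$ and a small constant radius. With Lemma 1 and Theorem 4, this gives our first main result.

**Corollary 6 (Minimax rate)** *On every regular box, the minimax distinguishable rate is*

$$
n^{-2m/(4m+1)}+n^{-\kappa\alpha}.
$$

*On an arbitrary box, the same expression with $s+1$ in place of $\kappa$ is an upper rate. In particular, if $w_0=w_1=1$ and $\kappa<\infty$, then the minimax rate is $n^{-2m/(4m+1)}+n^{-3\alpha}$ on every box.*

## 5. The Probit and Complementary Log-Log Links

Counting the equations in (3) suggests that $\kappa=N-1$ whenever $\kappa$ is finite. This is false in general. The polynomial in $(p,q)$ with the highest contact with the curve $u\mapsto(F(u),F(u+d))$, an algebraic Hermite–Padé approximant, can be singular at the point of contact for every $u$ and $d$.

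**Theorem 7** *For the probit link $F=\Phi$, we have $\kappa=w_0w_1+w_0+w_1$. For the complementary log-log link $F(u)=1-\exp(-\exp u)$,*

$$
\kappa=\begin{cases}w_0w_1+w_0+w_1-1&\text{if }w_0\text{ and }w_1\text{ are both even},\\ w_0w_1+w_0+w_1&\text{otherwise.}\end{cases}
$$

With two subjects per group the orders are $8$ and $7$, so both bounds of Lemma 1 are attained.

## 6. Nearly Coincident Curves

The line $d=0$ can belong to the exceptional set, and it matters because the treatment may have little or no effect. To study it we change basis.

For $0\le l\le w$ and $0\le a\le s-2l$, multiply $(q-p)^l$ by one monomial of total degree $a$ and bidegree at most $(w_0-l,w_1-l)$. This gives $N$ polynomials. They are independent, as one sees by dividing a relation by its lowest power of $q-p$ and setting $q=p$. Order them by $l$ and then by $a$. In this basis,

$$
v_{l,a}(u,d)=d^l\,\tilde v_{l,a}(u,d),\qquad \tilde v_{l,a}(u,0)=F'(u)^lF(u)^a, \tag{7}
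$$

with $\tilde v$ analytic. Let $\tilde v^{[j]}$ collect the coordinates with $l\le j$. It has $k_j+1$ entries, where

$$
k_j=(j+1)(s+1-j)-1,\qquad\text{so that}\quad k_1=2s-1,\quad k_w=N-1.
$$

Let $\Lambda$ multiply coordinate $(l,a)$ by $l$. At $d=0$, define

$$
W_j=\det\big(\tilde v^{[j]},\dots,\partial_u^{k_j}\tilde v^{[j]}\big),\qquad
J_j=\det\big(\tilde v^{[j]},\dots,\partial_u^{k_j-1}\tilde v^{[j]},\Lambda\tilde v^{[j]}\big).
$$

Where $J_j\ne0$, there is a score with bias $O(|d|n^{-k_j\alpha})$ and noise $O(|d|^{1-j})$. Balancing the bias of one score against the noise of the next leads to

$$
e_j=\gamma\,\frac{1+2jk_j\alpha}{1+2j\gamma},\qquad e_*=\min\{(N-1)\alpha,\ e_0,\dots,e_{w-1}\}.
$$

Note that $e_j$ is a weighted average of $\gamma$ and $k_j\alpha$, and that $e_0=\gamma$.

**Theorem 8** *Suppose that $W_w\not\equiv0$ and that $0$ is an interior point of $D$.*

1. *The sequence $n^{-e_*}$ is a lower rate.*
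2. *If $J_1$ has no zero on $U$ and $D$ is short enough, then $n^{-\gamma}$ is an upper rate if and only if $(2s-1)\alpha\ge\gamma$.*
3. *If $J_1,\dots,J_w$ have no zero on $U$ and $D$ is short enough, then $n^{-e_*}$ is the minimax distinguishable rate.*

The determinants are analytic, so unless they vanish identically they exclude only a discrete set of values of $u$.

**Lemma 9** *If $W_w\not\equiv0$, then $J_1\not\equiv0$. For the probit and complementary log-log links, $W_w\not\equiv0$. If in addition $s$ is odd, then $J_j\not\equiv0$ for all $1\le j\le w$.*

As an example, take either link with two controls, three cases and $m=2$. The exponent of the minimax rate is $\min\{11\alpha,\,4/9\}$ on regular boxes. Near coincidence it is

$$
\min\Big\{11\alpha,\ \frac{4+72\alpha}{17},\ \frac49\Big\},
$$

and all three pieces occur.

## 7. Discussion

For binary responses, cancellation to order $\kappa$ takes the place of exact cancellation. Even small groups make $\kappa$ large, so little smoothness is needed. With the probit link, 6 controls and 12 cases, the Gaussian rate requires exactly $\alpha\ge\gamma/90$ on regular boxes, and $\alpha\ge\gamma/35$ near coincidence.

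Some cases remain open. At exceptional points not covered by Theorem 8, the bounds of Theorem 4 and Corollary 6 need not match. For the two standard links with $s$ even and $w\ge2$, we obtain the critical smoothness near coincidence but not the exact rate below it. Our test uses $\alpha$ and $m$, and we have not optimized its critical value. Random designs contain unusually close sites and may have different rates.

## Appendix A. Proof of Main Results

### A.1. Proof of Lemma 1

Identify a vector in $\mathbb R^N$ with a polynomial $P(p,q)$ of bidegree at most $(w_0,w_1)$. Condition (3) says that $u'\mapsto P(F(u'),F(u'+d))$ vanishes to order at least $k$ at $u$, and that $F'(u+d)\partial_qP=1$ at the corresponding point.

*Part 1.* Along this curve, $(p-F(u))^a(q-F(u+d))^b$ vanishes to exact order $a+b$. Start from $(q-F(u+d))/F'(u+d)$. Remove its Taylor coefficients of orders $1,\dots,s$ successively, using $p-F(u)$ and one such product of each total degree $2,\dots,s$. The coefficients are smooth in $(u,d)$, and $\partial_qP$ at the point is unchanged.

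*The case $W\equiv0$.* Let $\nu\le N-1$ be least such that $v,\dots,\partial_u^\nu v$ are everywhere dependent. On the nonempty open set $\Omega$ where $v,\dots,\partial_u^{\nu-1}v$ are independent, their span contains every $u$-derivative of $v$.

Suppose that it also contains $\partial_dv$ throughout $\Omega$. Fix $(u,d)\in\Omega$ and a nonzero $P$ orthogonal to this span. By analyticity, $P$ vanishes on the whole curve. Any polynomial vanishing on the curve is orthogonal to $\partial_dv(u',d)$ for $u'$ near $u$, so its $q$-derivative also vanishes on the curve. Iterating gives a nonzero polynomial in $p$ alone that vanishes on the curve, which is impossible.

Hence the Gram determinant of $v,\dots,\partial_u^{\nu-1}v,\partial_dv$ is a nonzero analytic function. Off its zeros, the minimum-norm solution of (3) with $k=\nu$ is a score of infinite order.

*The case $W\not\equiv0$.* On $\{W\ne0\}$ write $\partial_dv=\sum_{i<N}\beta_i\partial_u^iv$, and let $k$ be the largest index with $\beta_k\not\equiv0$. This identity excludes scores of order greater than $k$. A score of order $k$ exists off the zeros of $W^2\beta_k$, which is analytic on $\mathbb R^2$ by Cramer's rule. Thus $\kappa=k\le N-1$.

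Put $\mathcal L=\sum\beta_i\partial_u^i$. If $f=F(u)^aF(u+d)^b$ with $a<w_0$, then
$$\mathcal L(Ff)=\partial_d(Ff)=F\mathcal Lf,$$
where $F=F(u)$. The operator $f\mapsto\mathcal L(Ff)-F\mathcal Lf$ has order $\kappa-1$ and leading coefficient $\kappa\beta_\kappa F'$. It annihilates $w_0(w_1+1)$ independent functions, so $\kappa\ge N-w_1$.

Finally, the substitution $(u,d,\psi)\mapsto(u+d,-d,-\psi)$ exchanges the groups and preserves scores of order at least two. So $\kappa$ is symmetric in $w_0,w_1$, and $\kappa\ge N-w$. ∎

### A.2. Proofs for Section 3

**Proof of Lemma 2.** Fix distinct $\tau_1,\dots,\tau_N\in[-1,1]$ and put $\mu_i=\varepsilon^iN^{-1}\sum_l\tau_l^i$. The matrix $(\varepsilon^{-i}g_i(\varepsilon\tau_l,d))$ is within $O(\varepsilon)$ of a fixed Vandermonde matrix. The solution of $\sum_l\pi_l\,g(\varepsilon\tau_l,d)=\mu+z$ therefore has $\pi_l=1/N+O(\varepsilon+c_0)>0$. The equation with index zero gives $\sum_l\pi_l=1$. ∎

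**Proof of Lemma 3.** We use the sign mixtures of Ingster (1993). Take a nonzero smooth function $h$ supported in $(0,1)$ with $\int h=0$. For independent uniform signs $\xi_l$, let

$$
\delta_\xi(x)=d_0+aK^{-m}\sum_{l=1}^K\xi_l\,h(Kx-l+1).
$$

For small $a>0$ this function is admissible, $|\delta_\xi-d_0|\le c\rho$, and $\|\delta_\xi-\int\delta_\xi\|_2\asymp a\rho$. Under the null, take $\delta\equiv d_0$.

Given $\delta$, draw the values $u(x_i)-u_0$ independently from $\pi_{\delta(x_i)-d_0}$. Interpolate linearly, and extend by a constant to $[0,x_1]$. The trend is admissible for large $n$, because

$$
|u(x)-u(x')|\le2\varepsilon\min(1,n|x-x'|)\le L|x-x'|^\alpha .
$$

Call the resulting null and alternative laws of the data $P_0$ and $P_1$. Let $\bar P$ be the product law whose $i$th site has moment vector $(V_\eta+V_{-\eta})/2$, where $\eta=|\delta_\xi(x_i)-d_0|$. All cell probabilities are bounded below, so (5) and (2) give

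$$
1+\chi^2(\bar P,P_0)\le\exp\{Cn(\rho/\sigma)^4\}\le\exp(CK/n)\to1.
$$

Given $\xi$, the likelihood ratio with respect to $\bar P$ is $\prod_i(1+\xi_{l(i)}H_i)$, where $l(i)$ indexes the interval containing $x_i$. The $H_i$ are independent and centered under $\bar P$, with variance at most $Ca^2(\rho/\sigma)^2$. Therefore

$$
1+\chi^2(P_1,\bar P)\le\cosh^K\{Ca^2(\rho/\sigma)^2n/K\}\le\exp(Ca^4).
$$

The total variation distance between $P_0$ and $P_1$ is thus $O(a^2)+o(1)$. ∎

**Proof of Theorem 4.** For $e=\gamma$ we have $\sigma=1$, and point masses at zero satisfy (5).

Now suppose $e=\kappa\alpha<\gamma$. Choose an interior point $(u_0,d_0)$ of the box with $W\ne0$. Let $B(d)$ have columns $\partial_u^iv(u_0,d)/i!$ for $0\le i<N$. Its first row is $(1,0,\dots,0)$, so Lemma 2 applies to $g(t,d)=B(d)^{-1}v(u_0+t,d)$.

Differentiating (4) in $u$ shows that $B'=BM$, where $M$ is bounded near $d_0$ and $M_{il}=0$ for $i>l+\kappa$. With $E=\mathrm{diag}(\varepsilon^i)$, this gives $\|E^{-1}ME\|\le C\varepsilon^{-\kappa}$.

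The vector $y(d)=B(d)^{-1}B(d_0)\mu$ satisfies $y'=-My$ and $y_0=1$. By Gronwall's inequality,

$$
|E^{-1}\{y(d_0+\eta)-\mu\}|\le C|\eta|\varepsilon^{-\kappa}\qquad\text{for }|\eta|\le\varepsilon^\kappa.
$$

For $|\eta|\le c\rho$ with $c$ small, Lemma 2 now provides $\pi_\eta$ with $V_\eta=B(d_0+\eta)y(d_0+\eta)=B(d_0)\mu$. This does not depend on $\eta$, so Lemma 3 applies. ∎

### A.3. Proof of Theorem 5

Write $u_k=u(t_k)$, $\delta_k=\delta(t_k)$ and $p_k=F(u_k)$. Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product on $\mathbb R^{n'}$. The Sobolev interpolation inequality bounds $\|\delta'\|_2$, so $\delta$ is uniformly $\frac12$-Hölder.

*Step 1: the pilot.* The pilot sites used for block $k$ lie within $Cn^{-1/2}$ of $t_k$. Let $G_k(d)$ be the average of $F(u(x_i)+d)$ over them. By Hoeffding's inequality, with probability tending uniformly to one,

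$$
|\hat p_k-G_k(0)|+|\hat q_k-G_k(\delta_k)|\le Cn^{-1/4}\sqrt{\log n}\qquad\text{for all }k.
$$

Condition from now on on pilot data in this event. Then $|\tilde p_k-p_k|\le n^{-\alpha/5}$ for large $n$. Since $(F^{-1}\circ G_k)'=1+O(n^{-\alpha/2})$ on bounded sets, we also have

$$
|\hat\delta_k-\delta_k|\le C\big(n^{-1/4}\sqrt{\log n}+|\delta_k|n^{-\alpha/2}\big)\le o(1)\{r(d)+|\delta_k-d|\}
$$

for every $d\in D$, by (C3). Hence each $d\in\hat D$ satisfies $\max_k|\delta_k-d|\le2r(d)$. Under $H_0$, a grid point within $1/n$ of the true constant belongs to $\hat D$.

*Step 2: the mean.* For a polynomial $P$ of degree at most $\ell$, consider

$$
\sum_iP^{(i)}(p)\,S_i(y_1-p,\dots,y_\ell-p)/i!.
$$

This expression is symmetric, is affine in each $y_j$, and equals $P(y)$ when all $y_j=y$. These properties determine it, so it does not depend on $p$.

Apply this to the Taylor polynomial $P$ of $\psi(\cdot,d)$ at $\tilde p_k$, and move the center from $\tilde p_k$ to $p_k$. By independence, taking expectations in (6) replaces each $\bar Y_{kj}$ by its mean $p_k+O(n^{-\alpha})$. By (C1),
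$$P^{(i)}(p_k)=\partial_p^i\psi(p_k,d)+O(\sigma n^{-(\ell+1-i)\alpha/5}).$$
Since $\sigma\le\sqrt n$ and $\ell\alpha/5\ge2$, the mean $M_k(d)=\mathbb EZ_k(d)$ equals $\bar\psi_k\cdot v(u_k,\delta_k)$, where

$$
\bar\psi_k=\psi(p_k,d)+\sum_{i=1}^\ell\theta_{ki}\,\partial_p^i\psi(p_k,d)+O(1/n)
$$

with scalars $\theta_{ki}=O(n^{-i\alpha})$.

Each $\partial_p^i$ is a combination of $\partial_u,\dots,\partial_u^i$ with bounded coefficients. So (C2) gives $\bar\psi_k\cdot v(u_k,d)=O(\rho)$. Integrating $\bar\psi_k\cdot\partial_dv$ from $d$ to $\delta_k$ and using (C3), we obtain

$$
M_k(d)=h_k(d)(\delta_k-d)+O(\rho),\qquad h_k(d)\in[\tfrac14,2],\qquad d\in\hat D. \tag{8}
$$

*Step 3: the fluctuations.* Let $X(d)=Z(d)-M(d)$. Its coordinates are independent, centered and bounded by $C\sigma$. Let $\Pi^\circ$ be $\Pi$ with its diagonal set to zero, and put $Q=X^\top\Pi^\circ X/n'$.

By (C1), $|X_k'(d)|\le b(d)$ for a function $b$ with $\int b\le C\sigma$. Since $\sum_{k,l}\Pi_{kl}^2\le mK$,

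$$
\mathbb EQ(d)^2\le C\sigma^4K/n^2,\qquad \mathbb EQ'(d)^2\le C\sigma^2b(d)^2K/n^2 .
$$

On each interval $I$, bound $\sup|Q|$ by one value of $|Q|$ plus $\int_I|Q'|$. This gives $\mathbb E\sup_D|Q|\le C\sigma^2\sqrt K/n\le C\rho^2$.

Hoeffding's inequality and a union bound show that, with probability tending to one, at all grid points

$$
|\langle X,\Pi^\circ M\rangle_n|\le C\sigma\sqrt{\log n/n}\,\|M\|_n=o(\rho)\|M\|_n .
$$

Equivalence of norms on polynomials of degree less than $m$ gives $\max_k\Pi_{kk}\le CK/n\to0$. Consequently, uniformly on the grid,

$$
T(d)=\|\Pi M(d)\|_n^2+o(1)\{\|M(d)\|_n^2+\rho^2\}+Q(d). \tag{9}
$$

*Step 4: the errors.* Under $H_0$, the candidate found in Step 1 has $\|M\|_n=O(\rho)$. By (9) and Markov's inequality, the type I error is arbitrarily small for large $A$.

Suppose instead that $\|\delta-\int\delta\|_2\ge C_1\rho$. Take any $d\in\hat D$ and put $\Delta=(\delta_k-d)_k$. Hölder continuity gives $\|\Delta\|_n\ge\|\delta-d\|_2/\sqrt2-Cn^{-1/2}\ge C_1\rho/2$. Taylor's formula with integral remainder on each of the $K$ intervals gives $\|\Delta-\Pi\Delta\|_n\le CK^{-m}\le C\rho$.

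For large $C_1$, (8) yields $\|M\|_n\le3\|\Delta\|_n$ and

$$
\langle\Pi M,\Delta\rangle_n=\langle M,\Delta\rangle_n-\langle M,\Delta-\Pi\Delta\rangle_n\ge\|\Delta\|_n^2/8.
$$

Hence $\|\Pi M\|_n\ge\|\Delta\|_n/8$. By (9), once $C_1$ is large, $T(d)>A\rho^2$ holds for all $d\in\hat D$ with probability arbitrarily close to one. ∎

### A.4. Proof of Theorem 7

*Step 1: reduction to interpolation.* Replacing $F$ by $1-F$ changes $v$ by an invertible linear map. Near a fixed point, use the coordinate $\tau=\log(1-F(u))$ and write $y(\tau)=\log(1-F(u+d))$, centering both at zero. After rescaling its coordinates, $v_{ab}=\exp\{a\tau+by(\tau)\}$. At $\tau=0$, the vector $\partial_dv$ is a nonzero multiple of $(b)_{a,b}$.

For irrational $\theta>0$, let $P_\theta$ be the polynomial of degree less than $N$ that takes the value $b$ at each node $\lambda_{ab}=a+b\theta$. Let $\Gamma_\theta$ be the divided difference of $P_\theta P_\theta''$ over all $N$ nodes. Both are rational in $\theta$. We claim that, for all but finitely many $\theta$,

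$$
\deg P_\theta=N-1\ \text{ if $N$ is even};\qquad \deg P_\theta=N-2\ \text{ and }\ \Gamma_\theta\ne0\ \text{ if $N$ is odd}. \tag{10}
$$

As $\kappa$ is symmetric in the groups, we need (10) only for odd $w_0$ when $N$ is even, and only for $w_0\le w_1$ when $N$ is odd.

*Step 2: colliding nodes.* The symmetry $(a,b)\mapsto(w_0-a,w_1-b)$ gives $P_\theta(w_0+w_1\theta-z)=w_1-P_\theta(z)$. So $P_\theta$ has odd degree, which is at most $N-2$ when $N$ is odd.

Let $\theta\to w_0$, and put $M=w_0(w_1+1)$, so that $N=M+w_1+1$. The nodes converge to $0,\dots,M$, with double nodes at $z_b=bw_0$ for $1\le b\le w_1$. Let $\chi(z)=z-\nu$ near each integer $\nu$. The polynomial $(\theta-w_0)P_\theta$ interpolates $\chi$, so it converges to the Hermite interpolant

$$
P_*=\omega R,\qquad \omega(z)=\prod_{\nu=0}^M(z-\nu),\qquad \deg R<w_1,\qquad R(z_b)=1/\omega'(z_b).
$$

If $w_0$ is odd, the values $R(z_b)$ alternate in sign. Then $\deg R=w_1-1$ and $\deg P_*=N-1$, which proves (10) for even $N$.

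*Step 3: odd $N$.* Now $w_0\le w_1$ are both even. The reflection formula and Cauchy's beta integral (Olver et al., 2010, formula 5.12.5) give, for every integer $M\ge0$,

$$
G_M(z):=\frac{(-1)^M\sin\pi z}{\pi\prod_{\nu=0}^M(z-\nu)}=\frac{2^M}{\pi M!}\int_{-\pi/2}^{\pi/2}\cos^Mx\,\exp\{\mathrm i(2z-M)x\}\,\mathrm dx. \tag{11}
$$

At each $z_b$ we have $G_M=1/\omega'=R$ and $G_M'=-\omega''/(2\omega'^2)$. Hence $RP_*''=2R'-2G_M'$ there. A divided difference is a sum of residues, in which the factor $\omega$ of $P_*$ cancels. Using square brackets for divided differences, and $\deg R'\le w_1-2$, we find

$$
(\theta-w_0)^2\Gamma_\theta\to(RP_*'')[z_1,\dots,z_{w_1}]=-2\,G_M'[z_1,\dots,z_{w_1}].
$$

The nodes $z_b$ are centered at $M/2$, and a central difference of step $w_0$ multiplies the integrand in (11) by $2\mathrm i\sin w_0x$. Define

$$
I(h)=\int_0^{\pi/2}h(x)\cos^Mx\,\sin^{w_1-1}(w_0x)\,\mathrm dx .
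$$

The limit above is a nonzero multiple of $I(x)$. After one integration by parts, the sum
$$G_M[z_1,\dots,z_{w_1-1}]+G_M[z_2,\dots,z_{w_1}]$$
is a nonzero multiple of $I(\tan x)$. If this sum is nonzero, then $\deg R\ge w_1-2$ and $\deg P_*\ge N-2$. It thus suffices to show that both integrals are positive.

In either case $f=h\cos^M$ satisfies $(\log f)'\le1/x-w_0^2x$, because $M-1\ge w_0^2$. So $f$ decreases beyond $1/w_0$. The factor $\sin^{w_1-1}(w_0x)$ has alternating lobes of length $\lambda=\pi/w_0$ and of a common area $a_0$.

The part $[\lambda/2,2\lambda/3]$ of the first lobe contributes at least $f(2\lambda/3)a_0/6$. The later lobes form an alternating series with decreasing terms, and contribute at least $-f(\lambda)a_0$. Finally,

$$
f(\lambda)/f(2\lambda/3)\le\tfrac32\exp(-5\pi^2/18)<\tfrac16 .
$$

This proves (10).

*Step 4: the two links.* For the complementary log-log link, $y(\tau)=\theta\tau$ with $\theta=\exp d$. Thus $\partial_\tau^iv=(\lambda_{ab}^i)$, and $W\not\equiv0$. By the proof of Lemma 1, $\kappa$ is the generic degree of $P_\theta$, as asserted.

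For the probit link, fix an irrational $\theta>1$ satisfying (10). Take $d=(\theta-1)u$ and let $u\to\infty$. The hazard $H=F'/(1-F)$ has the expansion $H(u)=u+u^{-1}+O(u^{-3})$, which may be differentiated. Since $y'=H(u+d)/H(u)$ and $\partial_\tau=-H(u)^{-1}\partial_u$ at fixed $d$,

$$
y'(0)\to\theta,\qquad y''(0)\sim(\theta-1)u^{-2},\qquad y^{(i)}(0)=O(u^{-4})\quad(i\ge3).
$$

The Wronskian in $\tau$ tends to a nonzero Vandermonde determinant $\mathcal V$. It remains to show that

$$
J=\det\big(v,\dots,\partial_\tau^{N-2}v,(b)_{a,b}\big),
$$

a polynomial in the derivatives of $y$, is nonzero for large $u$. For even $N$, its limit is $\mathcal V$ times the coefficient of $z^{N-1}$ in $P_\theta$, which is nonzero.

For odd $N$, $J$ vanishes whenever $y$ is linear. If $y=\theta\tau+\eta\tau^2/2$, then

$$
\partial_\tau^iv_{ab}=\lambda_{ab}^i+\tfrac12\eta\, b\,i(i-1)\lambda_{ab}^{i-2}+O(\eta^2).
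$$

Subtract $P_\theta(\partial_\tau)v$ from the last column, which is allowed since $\deg P_\theta\le N-2$. This gives $J=-\frac12\eta\mathcal V\Gamma_\theta+O(\eta^2)$. For the probit link, therefore, $J\sim-\frac12(\theta-1)u^{-2}\mathcal V\Gamma_\theta\ne0$. ∎

### A.5. Proof of Theorem 8

We work in the basis (7) and write $\Delta(d)=\mathrm{diag}(d^l)$. In the notation (2), put $b_j=\rho n^{k_j\alpha}$. Comparing exponents shows that

$$
b_j^{-j}\le\sigma\iff e\le e_j,\qquad\text{with equality when }e=e_j. \tag{12}
$$

*Lower bound.* By Theorem 4 and $\kappa\le N-1$, it suffices to treat $e=e_j$ with $1\le j<w$ and $k_j\alpha<\gamma$. Take $d_0=b_j$. Then $d_0\to0$ and $d_0^j=1/\sigma$.

Since $W_w\not\equiv0$, the functions $\tilde v_{l,a}(\cdot,0)$ are independent. We may therefore choose an interior point $u_0$ of $U$ at which every $W_l$ is nonzero. Let $\tilde B(d)$ have columns $\partial_u^i\tilde v(u_0,d)/i!$, and put $B=\Delta\tilde B$. Lemma 2 applies at $d_*=0$ to $g=\tilde B(d)^{-1}\tilde v(u_0+t,d)$.

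For $|\eta|\le c\rho$, put $\zeta=\eta/d_0$, so that $|\zeta|\le cn^{-k_j\alpha}$. Uniformly in $n$,

$$
R(\zeta):=B(d_0+\eta)^{-1}B(d_0)=\tilde B(d_0+d_0\zeta)^{-1}\Delta(1+\zeta)^{-1}\tilde B(d_0)=I+\zeta R_1+O(\zeta^2),
$$

with $R_1$ bounded.

Let $\mathcal X_l$ be the span of the first $k_l+1$ unit vectors, and let $\mathcal Y_l$ be the kernel of the first $k_l+1$ rows of $\tilde B(d_0)$. Because $W_l(u_0)\ne0$, we have $\mathbb R^N=\mathcal X_l\oplus\mathcal Y_l$ with bounded projections. Moreover $\mathcal Y_w=\{0\}$, and

$$
|B(d_0)y|\le Cd_0^{l+1}|y|\qquad(y\in\mathcal Y_l). \tag{13}
$$

Put $l=\min(2j+1,w)$. The increments $k_i-k_{i-1}=s+1-2i$ strictly decrease, so $k_l\le2k_j$. Choose a bounded $y\in\mathcal Y_j$ with $R_1\mu+y\in\mathcal X_j$. Then

$$
R(\zeta)(\mu+\zeta y)=\mu+\zeta(R_1\mu+y)+O(\zeta^2).
$$

For small $\zeta$, the decomposition $\mathbb R^N=\mathcal X_l\oplus R(\zeta)\mathcal Y_l$ also has bounded projections. So we can choose $y_\zeta\in\mathcal Y_l$ of size $O(\zeta^2)$ such that adding $R(\zeta)y_\zeta$ moves the remainder into $\mathcal X_l$.

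Consider $z=R(\zeta)(\mu+\zeta y+y_\zeta)-\mu$. Its coordinates are $O(\zeta)$ for $i\le k_j$, are $O(\zeta^2)$ for $k_j<i\le k_l$, and vanish beyond $k_l$. Also $z_0=0$, since the first row of $\tilde B$ is $(1,0,\dots,0)$. As $k_l\le2k_j$, we get $|z_i|\le c_0\varepsilon^i$ for small $c$. Lemma 2 yields measures $\pi_\eta$ with

$$
V_\eta=B(d_0)(\mu+\zeta y+y_\zeta).
$$

By (13), $|V_\eta-V_0|\le Cd_0^{j+1}|\zeta|=C|\eta|/\sigma$. The second difference in (5) involves only $y_{\pm\zeta}$. It is zero if $l=w$, and otherwise at most $Cd_0^{2j+2}\zeta^2\le C(\rho/\sigma)^2$. Lemma 3 proves part 1.

*Upper bounds.* Suppose $J_j$ has no zero on $U$. If $D\subset[-1,1]$ is short enough, there is a smooth $\tilde\psi_j$ on $U\times D$ solving

$$
\tilde\psi_j\cdot\partial_u^i\tilde v^{[j]}=0\quad(i<k_j),\qquad \tilde\psi_j\cdot(\Lambda+d\,\partial_d)\tilde v^{[j]}=1.
$$

Pad it with zeros and put $\psi_j=d\,\Delta(d)^{-1}\tilde\psi_j$. Then

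$$
\psi_j(u,d)\cdot v(u',d')=d\sum_{l\le j}\sum_a(d'/d)^l\,\tilde\psi_{j;l,a}(u,d)\,\tilde v_{l,a}(u',d'). \tag{14}
$$

The function $\psi_1$ is smooth across $d=0$ and is a score of order $2s-1$ on the box. Theorem 5 gives sufficiency in part 2. Necessity follows from part 1, since $(2s-1)\alpha<\gamma$ implies $e_*<\gamma$. (For $w=1$, recall that $N-1=2s-1$.)

For part 3, take $e=e_*$, so that $b_w\ge1$. Fix a small $r_0>0$. Use $\psi_1$ and $r(d)=r_0$ when $|d|\le b_1$. For $2\le j\le w$, use $\psi_j$ and $r(d)=r_0|d|$ when $b_{j-1}<|d|\le b_j$. We check the conditions of Theorem 5. For $j=1$, (C1) and (C3) are immediate.

- For $j\ge2$, we have $|\partial_u^i\psi_j|\le C|d|^{1-j}$ and $|\partial_d\partial_u^i\psi_j|\le C|d|^{-j}$. Condition (C1) follows from $b_{j-1}^{1-j}\le\sigma$, which is (12).
- For every $j$, the quantity $\partial_u^i\psi_j\cdot v$ vanishes when $i<k_j$. Otherwise (14) bounds it by $C|d|\le C\rho n^{i\alpha}$. This is (C2).
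- For $j\ge2$ and $|d'-d|\le2r_0|d|$, the $d'$-derivative of (14) at $u'=u$ is $1+O(r_0)$. It stays bounded when $\tilde\psi_j$ is replaced by $\partial_u^i\tilde\psi_j$. Finally $b_1\ge n^{-1/4}\log n$ for large $n$, because
$$
e_*-k_1\alpha\le e_1-k_1\alpha<\gamma/(1+2\gamma)<1/4.
$$
This gives (C3). ∎

### A.6. Proof of Lemma 9

Suppose $W_w\not\equiv0$ but $J_1\equiv0$. On an interval where $W_1\ne0$, the map $\Lambda$ acts on $\tilde v^{[1]}$ as a differential operator $\mathcal L$ of order at most $2s-2$. The operator $f\mapsto\mathcal L(Ff)-F\mathcal Lf$ has order at most $2s-3$. It annihilates the $2s-2$ independent functions $F^a$ $(a<s)$ and $F'F^a$ $(a<s-2)$, so it is zero. Hence $\mathcal L$ has order zero, contradicting $\mathcal L1=0$ and $\mathcal LF'=F'$.

For the two links, replace $F^a$ by $(1-F)^a$ in (7), and use $\tau$ and the hazard $H$ as in Section A.4. The coordinates of $\tilde v^{[j]}$ become multiples of

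$$
\exp(\nu\tau)H^l,\qquad 0\le\nu\le s,\quad 0\le l\le\min(\nu,s-\nu,j),
$$

and $\Lambda$ acts as $H\partial_H$. Their span is unchanged if we replace $H$ by the affine function $h$ of $H$ with $h(0)=0$ and $h'(0)=1$. At $\tau=0$, $\Lambda$ is then a nonzero multiple of $\partial_h$.

For the complementary log-log link, $h=\tau$. For the probit link, $h^{(i)}(0)\to0$ for all $i\ge2$ as $u\to\infty$. So it suffices to show that the determinants are nonzero when $h=\tau$.

In that case, up to nonzero factors, $W_j$ is the confluent Vandermonde determinant at the roots of

$$
\Omega(z)=\prod_{l=0}^j\prod_{\nu=l}^{s-l}(z-\nu),
$$

and is therefore nonzero. The ratio $J_j/W_j$ is a nonzero multiple of the divided difference of $\chi$ at these roots. Since $\deg\Omega\ge4$, the residue theorem shows that this divided difference equals

$$
-\sum_\nu\nu\operatorname{Res}_\nu\frac1\Omega=\frac1{2\pi}\int_{-\infty}^\infty\sum_{k\in\mathbb Z}\frac{\mathrm dy}{\Omega(k+\frac12+\mathrm iy)}, \tag{15}
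$$

with absolute convergence.

Apply (11) to each of the $j+1$ factors of $\Omega$. This gives

$$
\frac1{\Omega(z)}=\frac{\pm1}{\sin^{j+1}\pi z}\int\phi(x)\exp\{\mathrm i(2z-s)x\}\,\mathrm dx .
$$

Here $\phi$ is a positive multiple of a convolution of truncated cosine powers. It is continuous, positive for $|x|<(j+1)\pi/2$, and zero elsewhere.

On the line $z=k+\frac12+\mathrm iy$ we have $\sin\pi z=(-1)^k\cosh\pi y$. When $s$ is odd, Poisson summation turns the sum in (15) into

$$
\frac{\pm\pi}{\cosh^{j+1}\pi y}\sum_{x\in(j+1)\pi/2+\pi\mathbb Z}\phi(x)\exp(-2xy),
$$

with a sign that does not depend on $y$. All terms of this sum are nonnegative, and the term $x=(j-1)\pi/2$ is positive. Hence (15) is nonzero. ∎
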